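\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\dP}{\,d\mathbf{P}_{\mathbf{X}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\textbf{On the minimax rate of convergence of deep neural network regression estimates with heavy-tailed covariates and responses}}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
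Least squares estimates based on fully connected ReLU networks are known to avoid the curse of dimensionality in hierarchical composition models if the covariates are bounded and the response is sub-Gaussian. In this paper we replace these two assumptions by a moment of order $\alpha>1$ of the response and a moment of order $\beta>0$ of the covariates. We determine the minimax rate as a function of $\alpha$, $\beta$ and the model, and we show that it is attained by ordinary least squares over sums of truncated fully connected networks. The upper and lower bounds agree up to a constant, except on one curve in the $(\alpha,\beta)$-plane, where they differ by a factor $\log n$. For compositions of $p$-smooth functions of $K$ variables, the rate $n^{-2p/(2p+K)}$ holds without any logarithmic factor if $\alpha\ge2$ and $2/\alpha+K/\beta<K/(2p)$. No estimate achieves it if $\alpha<2$ or $2/\alpha+K/\beta>K/(2p)$.

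\section{Introduction}
One statistical explanation for the success of deep learning is that networks can exploit a compositional structure of the regression function (see, e.g., \cite{BK19,Sch20,KL21}). The theorems behind this explanation assume data with light tails. Incomes, insurance claims and many other quantities have heavy tails, and they occur both as responses and as covariates. We ask how heavy the two tails may be before the rate of convergence changes, and what the rate is beyond that point.

\subsection{Nonparametric regression}
Let $(\X,Y),(\X_1,Y_1),\dots,(\X_n,Y_n)$ be i.i.d.\ with values in $\R^d\times\R$ and $\E|Y|<\infty$. From the $n$ observations we construct an estimate $m_n$ of $m(\x)=\E\{Y|\X=\x\}$, which we judge by its expected $L_2$-error
\[
\E\int|m_n-m|^2\dP .
\]
The distribution of $\X$ need not have a density, and the noise $Y-m(\X)$ may depend on $\X$ in any way.

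\subsection{Neural networks}
Let $\sigma(u)=\max\{u,0\}$, applied to vectors componentwise. The class $\F(L,r)$ of fully connected networks with $L$ hidden layers of $r$ neurons consists of the functions
\[
A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0 ,
\]
where $A_0:\R^d\to\R^r$, $A_1,\dots,A_{L-1}:\R^r\to\R^r$ and $A_L:\R^r\to\R$ are arbitrary affine maps. We use the same symbol for other input dimensions. The class increases with $L$ and $r$. Truncation at a level $b\ge0$ is itself a small network in $(u,b)$:
\begin{equation}\label{trunc}
T_bu=\max\{-b,\min\{u,b\}\}=\sigma(u+b)-\sigma(u-b)-b .
\end{equation}

\subsection{Curse of dimensionality}
\begin{definition}
Write $p=q+s$ with $q\in\N_0$ and $0<s\le1$. A function $g$ is $(p,C)$-smooth if it is $q$ times continuously differentiable and each partial derivative $\partial g$ of order $q$ satisfies $|\partial g(\x)-\partial g(\y)|\le C\|\x-\y\|^s$ for all $\x,\y$.
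\end{definition}

For such functions on a cube in $\R^d$ the minimax rate is $n^{-2p/(2p+d)}$ \cite{Sto82}, which is slow for large $d$. Sparse networks achieve rates free of $d$ if $m$ is a composition of functions of few variables \cite{BK19,Sch20}. Kohler and Langer \cite{KL21} showed that sparsity is not needed. Suppose that $m$ is composed of $(p,C)$-smooth functions of $K$ variables with $(p,K)\in\cP$, that $\X$ is bounded, and that $\E\exp(cY^2)<\infty$ for some $c>0$. Their main theorem states that the least squares estimate over $\F(L_n,r_n)$, truncated at a multiple of $\log n$, satisfies
\begin{equation}\label{KL}
\E\int|m_n-m|^2\dP\le \mathrm{const}\cdot(\log n)^6\max_{(p,K)\in\cP}n^{-\frac{2p}{2p+K}}
\end{equation}
for large $n$. Here, up to sufficiently large constant factors,
\begin{equation}\label{KLsize}
(L_n,r_n)=(\log n,\,D_n)\quad\text{or}\quad(D_n\log n,\,1),\qquad D_n=\max_{(p,K)\in\cP}n^{\frac{K}{2(2p+K)}} .
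\end{equation}
The logarithmic factor was later reduced in \cite{NL26}. It was removed for univariate Lipschitz functions in \cite{OB24} and for $(p,C)$-smooth functions in \cite{Na26}, with bounded covariates and Gaussian noise.

\subsection{Heavy tails}
Least squares estimates with heavy-tailed noise have been analyzed under entropy conditions in \cite{HW19}, where the noise is independent of $\X$, and in \cite{KP22}, where its conditional variance is bounded. The work closest to ours is that of Fan, Gu and Zhou \cite{FGZ24}. They consider hierarchical composition models with bounded $\X$ and a uniformly bounded \emph{conditional} moment of order $\alpha\ge2$ of the noise. Write the maximum in \eqref{KL} as $n^{-1/(1+\kappa)}$. Up to logarithmic factors they obtain the rates
\begin{equation}\label{FGZ}
n^{-1/(1+\kappa+\frac1{\alpha-1})}\qquad\text{and}\qquad n^{-1/(1+\kappa+\frac1{2\alpha-2})}
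\end{equation}
for a truncated fully connected network fitted by least squares and by the Huber loss, respectively, and they show that these rates are sharp for the two estimates. Both estimates thus lose a power of $n$ for every finite $\alpha$. An extension to infinite variance, together with general bounds for least squares, is given in \cite{DLX25}. Unconditional moments of $Y$ have been studied for the aggregation of finitely many functions, where they lead to the rate $n^{-\alpha/(\alpha+2)}$ for $\alpha\ge2$ \cite{JRT08,Au09}.

For unbounded covariates, Kohler, Krzy\.zak and Walk \cite{KKW09} showed that a kernel estimate keeps Stone's rate if $\X$ has a moment of order greater than $2p$. ReLU networks for Sobolev functions and designs with exponential tails are treated in \cite{WS26}. The exponents in these two papers depend on $d$.

\subsection{Main results in this article}
We remove both tail assumptions from \eqref{KL}, and with them the logarithmic factor. Suppose that $\E|Y|^\alpha<\infty$ and $\E\|\X\|^\beta<\infty$, and let $K_{\max}$ be the largest order in $\cP$. For $\alpha\ge2$ we show that the minimax rate is
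\[
n^{-1/(1+\max\{\kappa,\ 2/\alpha+K_{\max}/\beta\})},
\]
apart from a possible factor $\log n$ when the two entries of the maximum are equal. A similar formula holds for $1<\alpha<2$. The effects of the two tails add up, but they cost nothing until their sum reaches $\kappa$. In \eqref{FGZ}, by contrast, the tail term is always added to $\kappa$.

The rate is attained by ordinary least squares, even when $Y$ has infinite variance. We fit a sum of fully connected networks whose sizes increase geometrically and whose truncation levels decrease geometrically. A network large enough to single out many outliers can then move the estimate only slightly. Unbounded covariates are handled by fitting one such sum on each of a sequence of dyadic shells. We also give a version that needs no knowledge of the parameters, and we find the exact moment condition on $\X$ under which \eqref{KL} remains true for the unchanged estimate of \cite{KL21}.

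\subsection{Notation}
We write $\|\x\|$ and $\|\x\|_\infty$ for the Euclidean and the maximum norm, and $\|f\|_{\infty,A}=\sup_{\x\in A}|f(\x)|$. The relation $a\lesssim b$ means $a\le Cb$ with a constant that depends on the fixed parameters of the model and of the estimate, but not on $n$, on the distribution or on running indices. The variables $\xi_1,\xi_2,\dots$ are independent uniform signs, independent of the data. The pseudo-dimension of a class of functions is the largest $v$ for which there are points $x_1,\dots,x_v$ and thresholds $t_1,\dots,t_v$ such that $(\mathds{1}_{\{f(x_i)>t_i\}})_{i\le v}$ takes all $2^v$ values as $f$ runs through the class. Vectors are regarded as functions of their index. All estimates are assumed to be measurable.

\subsection{Outline}
Section \ref{se2} states the results. Sections \ref{se3} and \ref{se4} provide the approximation bounds, and Section \ref{se5} proves Theorem \ref{th1}. The empirical process bounds are proved in Appendix \ref{seA} and the remaining theorems in Appendix \ref{seB}.

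\section{Main result}\label{se2}
Fix $l\in\N$, a constant $B\ge1$ and a finite nonempty set $\cP\subset[1,\infty)\times\N$.

\begin{definition}\label{de2}
\textbf{a)} A function $g:\R^K\to\R$ is admissible if, for some $(p,K)\in\cP$ with $p=q+s$, it is $(p,B)$-smooth, $|g(\mathbf 0)|\le B$, and its partial derivatives of orders $1,\dots,q$ are bounded in absolute value by $B$.

\noindent\textbf{b)} The class $\cH(0,\cP)$ consists of the coordinate functions on $\R^d$. The class $\cH(i+1,\cP)$ consists of all $g(f_1,\dots,f_K)$ with $g$ admissible and $f_1,\dots,f_K\in\cH(i,\cP)$.

\noindent\textbf{c)} For $\alpha\in(1,\infty]$ and $\beta\in(0,\infty]$, the class $\cM(\alpha,\beta)$ consists of all distributions of $(\X,Y)$ with
\[
m\in\cH(l,\cP),\qquad |m|\le B,\qquad \E|Y|^\alpha\le B^\alpha,\qquad\E\|\X\|_\infty^\beta\le B^\beta .
\]
An infinite exponent means that the variable is bounded by $B$ almost surely.
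\end{definition}

This is the hierarchical composition model of \cite{KL21}, except that the inner functions may be unbounded. Hence linear maps are allowed, and single index and projection pursuit models with bounded link functions are covered on all of $\R^d$. Set
\[
\kappa=\max_{(p,K)\in\cP}\frac K{2p},\qquad
K_{\max}=\max_{(p,K)\in\cP}K,\qquad
(\omega,\theta)=\begin{cases}(1,\,2/\alpha),&\alpha\ge2,\\[2pt]
\big(\frac{\alpha}{2(\alpha-1)},\frac{\alpha}{2(\alpha-1)}\big),&1<\alpha<2,\end{cases}
\]
and
\begin{equation}\label{rate}
\lambda=\theta+\frac{K_{\max}}\beta,\qquad\rho_n=n^{-1/(\omega+\max\{\kappa,\lambda\})} .
\end{equation}

As in \cite{KL21}, the networks are either wide or deep. For a size $V\ge1$ and $c\in\N$ we use one of the following two definitions throughout:
\begin{align*}
&\textbf{a)}\quad\F_{V,c}=\F\big(c,\,c\,N(V)\big),&&N(V)=\big\lceil\sqrt{V/\log(eV)}\,\big\rceil;\\
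&\textbf{b)}\quad\F_{V,c}=\F\big(c\,N(V),\,c\big),&&N(V)=\big\lceil\sqrt V\,\big\rceil .
\end{align*}
Let $Q_j=[-2^jB,2^jB]^d$, and define the shells $S_0=Q_0$ and $S_j=Q_j\setminus Q_{j-1}$ for $j\ge1$. Put
\[
V_{j,k}=2^{jK_{\max}}4^{k\kappa},\qquad I_n=\big\{(j,k)\in\N_0^2:\ 2^{j\beta}4^k\le1/\rho_n\big\}.
\]
For $\beta=\infty$ only $j=0$ is used, and $2^{j\beta}$ is read as $1$. Our function space is
\begin{equation}\label{Gn}
\G_n=\Big\{\sum_{(j,k)\in I_n}\mathds{1}_{S_j}\cdot T_{c_12^{-k}}f_{j,k}\ :\ f_{j,k}\in\F_{V_{j,k},c_1}\Big\}.
\end{equation}
The weights of the networks $f_{j,k}$ are not restricted. The estimate is any $m_n\in\G_n$ with
\begin{equation}\label{LS}
\frac1n\sum_{i=1}^n|Y_i-m_n(\X_i)|^2\le\inf_{f\in\G_n}\frac1n\sum_{i=1}^n|Y_i-f(\X_i)|^2+\frac1n .
\end{equation}

\begin{theorem}\label{th1}
Let $1<\alpha<\infty$ and $0<\beta\le\infty$. Use either architecture a) or b), with $c_1\in\N$ sufficiently large depending on $d,l,\cP,B$. Then there is a constant $c_2$ such that for all $n\ge2$ and all distributions in $\cM(\alpha,\beta)$
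\[
\E\int|m_n-m|^2\dP\le\begin{cases}c_2\cdot\rho_n&\text{if }\lambda\ne\kappa,\\ c_2\cdot\rho_n\log n&\text{if }\lambda=\kappa.\end{cases}
\]
In particular, if $\alpha\ge2$ and $2/\alpha+K_{\max}/\beta<\kappa$, then
\begin{equation}\label{exact}
\E\int|m_n-m|^2\dP\le c_2\cdot\max_{(p,K)\in\cP}n^{-\frac{2p}{2p+K}} .
\end{equation}
\end{theorem}

The next theorem gives the matching lower bound.

\begin{theorem}\label{th2}
Let $1<\alpha\le\infty$, $0<\beta\le\infty$ and $K_{\max}\le d$. There is $c_3>0$ such that for every $n$ and every estimate $m_n$
\[
\sup_{\cM(\alpha,\beta)}\E\int|m_n-m|^2\dP\ge c_3\cdot\rho_n .
\]
\end{theorem}

\begin{remark}
A distribution satisfying the assumptions of \cite{KL21} lies in $\cM(\alpha,\infty)$ for every finite $\alpha$ and a suitable $B$. Hence \eqref{exact} gives the bound \eqref{KL} without the factor $(\log n)^6$. In this case there is only one shell, and by Lemma \ref{le2} below the estimate is, on the support of $\X$, a single network. It has constant depth and width $O(D_n/\sqrt{\log n})$ in case a), and constant width and depth $O(D_n)$ in case b). Both are smaller than \eqref{KLsize}.
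\end{remark}

\begin{remark}
For bounded $\X$ and $\kappa>1$, the condition $\E Y^2<\infty$ already gives \eqref{exact}. For compositions of Lipschitz functions of three variables, $\alpha=2$ and $\beta>6$ suffice, whatever $d$ is. Whenever \eqref{exact} applies, it improves on both rates in \eqref{FGZ} by a power of $n$, under weaker assumptions. For $\lambda>\kappa$ the rates \eqref{FGZ} can be faster than $\rho_n$, because they concern a smaller class of distributions. For $\lambda=\kappa$ we do not close the gap of $\log n$ between Theorems \ref{th1} and \ref{th2}.
\end{remark}

The parameters of the estimate can be chosen by splitting the sample. Let $\Gamma_n=\{1/n,2/n,\dots,n\}$. For each
\[
c\in\{1,\dots,\lceil\log n\rceil\},\quad K\in\{1,\dots,n\},\quad u,w\in\Gamma_n,\quad v\in\Gamma_n\cup\{\infty\},
\]
compute the estimate \eqref{LS} from the first $\lceil n/2\rceil$ observations, with $(c,K,u,v,n^{-w})$ in place of $(c_1,K_{\max},\kappa,\beta,\rho_n)$ and with $1$ in place of $B$ in the cubes $Q_j$. Let $m_n^*$ be a candidate with the smallest empirical $L_2$-risk on the remaining observations.

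\begin{theorem}\label{th3}
Let $1<\alpha<\infty$, and assume $\beta<\infty$ or $\kappa>\theta$. Then $m_n^*$ satisfies the bounds of Theorem \ref{th1}, with a different constant.
\end{theorem}

If only the covariates have heavy tails and logarithmic factors are accepted, the estimate of \cite{KL21} need not be changed.

\begin{theorem}\label{th4}
Let $m\in\cH(l,\cP)$ with $|m|\le B$, let $\E\exp(cY^2)<\infty$ for some $c>0$, and let $\E\|\X\|^{K_{\max}/\kappa}<\infty$. Then the truncated least squares estimate of \cite{KL21}, with either architecture in \eqref{KLsize}, satisfies \eqref{KL} for large $n$.
\end{theorem}

The order $K_{\max}/\kappa$ is the smallest possible if $K_{\max}\le d$. Indeed, for $\beta<K_{\max}/\kappa$ Theorem \ref{th2} shows that no estimate satisfies \eqref{KL} uniformly on $\cM(\infty,\beta)$.

\section{Approximation of smooth functions by fully connected networks}\label{se3}
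We start from the following known result.

\begin{lemma}[{\cite[Theorem 3.1]{Na26}}]\label{le1}
For $p=q+s>0$ and $K\in\N$ there is $c_4\in\N$ with the following property. Let $g:[0,1]^K\to\R$ be $(p,1)$-smooth, with all derivatives of orders $0,\dots,q$ bounded by $1$. Then for all integers $N\ge2$ and $L\ge1$ some $\phi\in\F(c_4L,c_4N)$ satisfies
\[
\|g-\phi\|_{\infty,[0,1]^K}\le c_4\,(N^2L^2\log N)^{-p/K}.
\]
\end{lemma}

Architecture b) needs only the case $N=2$, which is contained in \cite[Theorem 1]{Si23}.

We say that a network has \emph{size $O(V)$} if it lies in $\F_{V,c}$ for some constant $c$. Take $(N,L)=(N(V)+1,1)$ in case a) and $(N,L)=(2,N(V))$ in case b). Then $N^2L^2\log N\gtrsim V$, so Lemma \ref{le1} gives an error $\lesssim V^{-p/K}$ with size $O(V)$. Values can be passed through layers by $u=\sigma(u)-\sigma(-u)$. Hence a fixed number of networks of size $O(V)$ can be run in parallel or composed, and the result has size $O(V)$.

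\begin{lemma}\label{le2}
Fix $c\in\N$ and the input dimension.

\noindent\textbf{(i)} If $f_i\in\F_{V_{j,i},c}$ and $b_i\ge0$ for $i=0,\dots,k$, then $\sum_{i=0}^kT_{b_i}f_i$ has size $O(V_{j,k})$.

\noindent\textbf{(ii)} The pseudo-dimension of $\F_{V,c}$ is $\lesssim V$.
\end{lemma}

\begin{proof}
(i) We have $V_{j,i}=4^{-(k-i)\kappa}V_{j,k}$ and $\log(eV_{j,k})/\log(eV_{j,i})\le1+(k-i)\kappa\log4$. In both cases this gives
\[
N(V_{j,i})\le2\cdot2^{-(k-i)\kappa}\sqrt{1+(k-i)\kappa\log4}\cdot N(V_{j,k}),
\]
so $\sum_{i\le k}N(V_{j,i})\lesssim N(V_{j,k})$. In case a) place the networks side by side and truncate by \eqref{trunc}. In case b) place them one after another, and carry the input and the partial sum in a constant number of extra neurons.

(ii) By \cite[Theorems 7 and 10]{BHLM19}, a ReLU architecture with $W$ weights, $L$ layers and $U$ neurons has pseudo-dimension $\lesssim\min\{WL\log W,\,WU\}$. In case a), $L\lesssim1$ and $W\lesssim V/\log(eV)$, and we use the first bound. In case b), $W,U\lesssim\sqrt V$, and we use the second.
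\end{proof}

\section{Approximation of hierarchical composition models on growing cubes}\label{se4}

\begin{theorem}\label{th5}
There is an integer $c_5\ge B$, depending only on $d,l,\cP,B$, such that for all $m\in\cH(l,\cP)$ and $j,k\in\N_0$ some $\phi_{j,k}\in\F_{V_{j,k},c_5}$ satisfies
\[
\|\phi_{j,k}-m\|_{\infty,Q_j}\le c_5\,2^{-k}.
\]
\end{theorem}

\begin{proof}
As in \cite{KL21}, we replace each component by a network and use induction on the level. Level $0$ is represented exactly. Since $p\ge1$, every admissible $g$ satisfies
\begin{equation}\label{Lip}
|g(\y)-g(\y')|\le BK_{\max}\|\y-\y'\|_\infty,\qquad|g(\y)|\le B+BK_{\max}\|\y\|_\infty .
\end{equation}
In particular, all functions of level at most $l$ are $\lesssim2^j$ in absolute value on $Q_j$.

Let $m=g(f_1,\dots,f_K)$, where $g$ belongs to the pair $(p,K)$. By induction there are networks $\hat f_i$ of size $O(V_{j,k})$ with $\|\hat f_i-f_i\|_{\infty,Q_j}\lesssim2^{-k}$. On $Q_j$ they take values in $[-R,R]$ for some $1\le R\lesssim2^j$. On $[0,1]^K$ consider the function $\y\mapsto g(2R\y-(R,\dots,R))$. Its derivatives of orders $0,\dots,q$ and its smoothness constant are $\lesssim R^p$; for order $0$ this follows from \eqref{Lip} and $p\ge1$. Lemma \ref{le1} therefore yields a network $\hat g$ of size $O(V_{j,k})$ with
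\[
\|\hat g-g\|_{\infty,[-R,R]^K}\lesssim R^pV_{j,k}^{-p/K}\lesssim2^{jp(1-K_{\max}/K)}\,4^{-k\kappa p/K}\le2^{-k}.
\]
The network $\hat g(\hat f_1,\dots,\hat f_K)$ has size $O(V_{j,k})$, and by \eqref{Lip} its error on $Q_j$ is $\lesssim2^{-k}$.
\end{proof}

\begin{corollary}\label{co1}
If $c_1\ge3c_5$, then $\inf_{f\in\G_n}\int|f-m|^2\dP\lesssim\rho_n$ for all distributions in $\cM(\alpha,\beta)$.
\end{corollary}

\begin{proof}
We use a telescoping sum over scales, as is common in approximation theory (cf.\ \cite{Si23}). Set $\phi_{j,-1}=0$ and $f_{j,k}=\phi_{j,k}-\phi_{j,k-1}\in\F_{V_{j,k},2c_5}$. On $Q_j$ we have $|f_{j,k}|\le3c_52^{-k}$, so the truncations in \eqref{Gn} have no effect. Let $f\in\G_n$ be the resulting function.

If $(j,0)\in I_n$, let $J$ be the largest $k$ with $(j,k)\in I_n$. On $S_j$ we then have $f=\phi_{j,J}$ and
\[
|f-m|^2\le c_5^2\,4^{-J}\le4c_5^2\,\rho_n2^{j\beta}.
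\]
For $\beta=\infty$ this completes the proof. If $\beta<\infty$ and $(j,0)\notin I_n$, then $f=0$ on $S_j$ and $|f-m|^2\le B^2\le B^2\rho_n2^{j\beta}$ there. Finally, $2^{j\beta}\le1+(2\|\x\|_\infty/B)^\beta$ for $\x\in S_j$, and the integral of the right-hand side is at most $1+2^\beta$.
\end{proof}

\section{Proof of Theorem 1}\label{se5}
Let $c_1\ge3c_5$ and put $\gamma=1/(\omega+\theta)\in(0,1)$. All $f\in\G_n$ satisfy $|f-m|\le3c_1$. Lemma \ref{le3} in Appendix \ref{seA} and Corollary \ref{co1} give
\begin{equation}\label{start}
\E\int|m_n-m|^2\dP\le c_6\,\rho_n+\frac1n\E\sup_{h\in\G_n-m}\sum_{i=1}^n\big(\xi_iZ_ih(\X_i)-h(\X_i)^2\big),
\end{equation}
where $Z_i=18c_1+8|Y_i-m(\X_i)|$. Thus $\E Z_i^\alpha\lesssim1$. We split the sum according to the shell containing $\X_i$. On shells with $(j,0)\notin I_n$ we have $h=-m$ for every $h$, so their contribution has nonpositive expectation.

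In a \emph{first step} we decompose $h$ on each of the other shells. Fix $j$, let $J$ be the largest $k$ with $(j,k)\in I_n$, and write $b_k=c_12^{-k}$. On $S_j$ define
\[
h_k=\sum_{i=0}^kT_{b_i}f_{j,i}-m\qquad(k=-1,\dots,J).
\]
Then $h_J=h$ and $|h-h_k|\le b_k$. Set
\[
w_k=h_k-T_{2b_k}h_k\quad(-1\le k<J),\qquad w_J=h,\qquad u_k=w_k-w_{k-1}\quad(0\le k\le J).
\]
Since $|m|\le c_1$, we have $w_{-1}=0$ and hence $h=\sum_{k=0}^Ju_k$. From $|w_k-h|\le3b_k$ we get $|u_k|\le9b_k$.

If $k<J$ and $|h(\x)|\le b_k$, then $|h_k(\x)|\le2b_k$ and so $w_k(\x)=0$. Consequently $|h(\x)|\le b_k$ implies $u_k(\x)=0$ for $k<J$, and $u_k(\x)=h(\x)$ for $k=J$. It follows that pointwise on $S_j$
\[
\sum_{k=0}^Ju_k^2\le h^2+81\sum_{k:\,b_k<|h|}b_k^2\le109\,h^2 .
\]
The negative quadratic term in \eqref{start} can therefore be shared among the scales. For $\X_i\in S_j$,
\begin{equation}\label{share}
\xi_iZ_ih(\X_i)-h(\X_i)^2\le\frac1{109}\sum_{k=0}^J\big(109\,\xi_iZ_iu_k(\X_i)-u_k(\X_i)^2\big).
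\end{equation}

In a \emph{second step} we bound the contribution of one pair $(j,k)$. The function $u_k$ involves only $f_{j,0},\dots,f_{j,k}$. By Lemma \ref{le2}(i) and \eqref{trunc}, $u_k(\x)$ is the value of a network of size $O(V_{j,k})$ at the point $(\x,m(\x))\in\R^{d+1}$. Condition on the data. By Lemma \ref{le2}(ii), the set of all vectors $(\mathds{1}_{S_j}(\X_i)u_k(\X_i))_{i\le n}$ has pseudo-dimension $\lesssim V_{j,k}$, and it is contained in $[-9b_k,9b_k]^n$. We apply Lemma \ref{le4} in Appendix \ref{seA} with $z_i=109Z_i$. By Jensen's inequality $\E(\sum_iZ_i^\alpha)^{1-\gamma}\lesssim n^{1-\gamma}$. Hence \eqref{start} and \eqref{share} yield
\begin{equation}\label{sum}
\E\int|m_n-m|^2\dP\lesssim\rho_n+n^{-\gamma}\Sigma_n,\qquad\Sigma_n=\sum_{(j,k)\in I_n}\big(2^{jK_{\max}}4^{k(\kappa-\theta)}\big)^\gamma .
\end{equation}

In a \emph{last step} we show that, with $\tau=\max\{\kappa,\lambda\}$,
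\begin{equation}\label{Sigma}
\Sigma_n\lesssim\rho_n^{-(\tau-\theta)\gamma},
\end{equation}
up to an additional factor $\log n$ if $\kappa=\lambda$. For $\beta=\infty$ we have $\lambda=\theta$ and $\Sigma_n=\sum_{4^k\le1/\rho_n}4^{k(\kappa-\lambda)\gamma}$, which gives the claim. For $\beta<\infty$ we have $\lambda>\theta$ and $K_{\max}=\beta(\lambda-\theta)$. If $\kappa\ge\lambda$, we first sum the increasing geometric series in $k$ and obtain
\[
\Sigma_n\lesssim\rho_n^{-(\kappa-\theta)\gamma}\sum_{j:\,2^{j\beta}\le1/\rho_n}2^{j\beta(\lambda-\kappa)\gamma}.
\]
The last sum is $\lesssim1$ for $\kappa>\lambda$ and $\lesssim\log n$ for $\kappa=\lambda$. If $\kappa<\lambda$, we first sum over $j$ and obtain
\[
\Sigma_n\lesssim\rho_n^{-(\lambda-\theta)\gamma}\sum_{k\ge0}4^{k(\kappa-\lambda)\gamma}\lesssim\rho_n^{-(\lambda-\theta)\gamma}.
\]
This proves \eqref{Sigma}. Since $1/n=\rho_n^{\omega+\tau}$, we have $n^{-\gamma}\rho_n^{-(\tau-\theta)\gamma}=\rho_n^{(\omega+\theta)\gamma}=\rho_n$, and the theorem follows from \eqref{sum}.\qed

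\appendix
\section{APPENDIX: AUXILIARY RESULTS FROM EMPIRICAL PROCESS THEORY}\label{seA}

\subsection{A bound on the error of least squares estimates}
The next lemma combines the offset symmetrization of \cite{LRS15} with the contraction argument of \cite{LT91}. It needs only $\E|Y|<\infty$. The suprema to which we apply it are measurable, since networks depend continuously on their weights.

\begin{lemma}\label{le3}
Let $\G$ be a class of functions with $|f-m|\le H$ for all $f\in\G$, and let $m_n\in\G$ satisfy \eqref{LS} with $\G$ in place of $\G_n$. Put $Z_i=6H+8|Y_i-m(\X_i)|$. Then
\begin{align*}
\E\int|m_n-m|^2\dP\le{}&2\inf_{f\in\G}\int|f-m|^2\dP+\frac2n\\
&+\frac1n\E\sup_{h\in\G-m}\sum_{i=1}^n\big(\xi_iZ_ih(\X_i)-h(\X_i)^2\big).
\end{align*}
\end{lemma}

\begin{proof}
Write $P$ and $P_n$ for the true and the empirical mean. Let $\varepsilon=Y-m(\X)$ and
\[
\ell_h=h^2-2\varepsilon h,\qquad g_h=3h^2-8\varepsilon h .
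\]
For $h=f-m$ we have $\ell_h=(Y-f)^2-(Y-m)^2$ and $P\ell_h=Ph^2$. Hence $\hat h=m_n-m$ satisfies $\E P_n\ell_{\hat h}\le\inf_hPh^2+1/n$. It remains to bound the expected supremum of
\[
Ph^2-2P_n\ell_h=\tfrac12\big((P-P_n)g_h-(P+P_n)h^2\big).
\]
By Jensen's inequality we may replace $P$ by the empirical mean $P_n'$ of an independent copy of the sample. Exchanging the $i$-th points of the two samples changes the sign of the $i$-th term of $(P_n'-P_n)g_h$ and leaves $(P_n'+P_n)h^2$ unchanged. So we may insert the signs $\xi_i$. Taking the supremum separately for the two samples gives the bound
\[
\frac1n\E\sup_h\sum_{i=1}^n\big(\xi_ig_h(\X_i,Y_i)-h(\X_i)^2\big).
\]
Now $|g_h(\X_i,Y_i)-g_{h'}(\X_i,Y_i)|\le Z_i|h(\X_i)-h'(\X_i)|$. For any bounded families $(A_h)$ and $(a_h)$,
\[
\sup_h(A_h+a_h)+\sup_h(A_h-a_h)=\sup_{h,h'}\big(A_h+A_{h'}+|a_h-a_{h'}|\big).
\]
We use this identity conditionally on everything except $\xi_i$, with $A_h$ the sum of all terms not containing $\xi_i$. It shows that replacing $g_h(\X_i,Y_i)$ by $Z_ih(\X_i)$ does not decrease the expectation. Doing so for $i=1,\dots,n$ proves the lemma.
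\end{proof}

\subsection{A bound for heavy-tailed multipliers}
\begin{lemma}\label{le4}
Let $1<\alpha<\infty$ and $\gamma=1/(\omega+\theta)$. Let $U\subset[-t,t]^n$ be nonempty with pseudo-dimension at most $V$, where $V\ge1$. Then for all $z\in\R^n$
\[
\E\sup_{u\in U}\sum_{i=1}^n(\xi_iz_iu_i-u_i^2)\le c_7\,(t^{2\theta}V)^\gamma\Big(\sum_{i=1}^n|z_i|^\alpha\Big)^{1-\gamma},
\]
where $c_7$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
Since $2\theta\gamma+\alpha(1-\gamma)=2$, both sides are homogeneous of degree two in $(U,t,z)$. So we may assume $t=1$. Let $M=\sum_i|z_i|^\alpha$, which we may assume to be positive, and put $R=V^\gamma M^{1-\gamma}$. We must prove a bound $\lesssim R$. Order the coordinates so that $|z_1|\ge|z_2|\ge\dots$; then $|z_i|\le(M/i)^{1/\alpha}$.

We use two standard facts on covering numbers $\mathcal N$. By \cite[Theorem 2.6.7]{VW96}, every probability measure $\mu$ on the coordinates satisfies
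\begin{equation}\label{cover}
\log\mathcal N(\epsilon,U,L_2(\mu))\lesssim V\log(e/\epsilon)\qquad(0<\epsilon\le1).
\end{equation}
By Dudley's inequality \cite[Corollary 2.2.8]{VW96}, every bounded $A\subset\R^n$ satisfies
\[
\E\sup_{a\in A}\sum_i\xi_ia_i\lesssim\int_0^\infty\sqrt{\log\mathcal N(\epsilon,A,\|\cdot\|)}\,d\epsilon .
\]
Let $I$ be a set of coordinates, and let $\mu$ have weights proportional to $z_i^2$ on $I$. The two facts then give
\begin{equation}\label{global}
\E\sup_{u\in U}\sum_{i\in I}\xi_iz_iu_i\lesssim\Big(V\sum_{i\in I}z_i^2\Big)^{1/2}.
\end{equation}

\emph{Case $\alpha<2$.} Here $R=V^{1-1/\alpha}M^{1/\alpha}$, and we drop the terms $-u_i^2$. By H\"older's inequality the coordinates $i\le V$ contribute at most $\sum_{i\le V}|z_i|\le R$. The others satisfy $V\sum_{i>V}z_i^2\le VM(M/V)^{(2-\alpha)/\alpha}=R^2$, so \eqref{global} applies.

\emph{Case $\alpha\ge2$.} Here $\theta=2/\alpha\in(0,1]$ and $R^{1+\theta}=VM^\theta$. We split the coordinates into the blocks
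\[
B_0=\{i\le R\},\qquad B_\nu=\{2^{\nu-1}R<i\le2^\nu R\}\quad(\nu\ge1),
\]
and take the supremum separately on each nonempty block. By H\"older's inequality $V\sum_{i\in B_0}z_i^2\le VM^\theta R^{1-\theta}=R^2$. So $B_0$ contributes $\lesssim R$ by \eqref{global}.

Fix $\nu\ge1$ and restrict all vectors and sums to $B_\nu$. Put
\[
D=2^\nu R,\qquad\zeta^2=\Big(\frac M{2^{\nu-1}R}\Big)^\theta,\qquad\delta^2=\zeta^2V=R\,2^{-(\nu-1)\theta}.
\]
Then $|B_\nu|\le D$, $|z_i|\le\zeta$, $\delta^2\le D$ and $\log(e\sqrt D/\delta)\le1+\nu$. By \eqref{cover},
\[
\log\mathcal N(\epsilon,U,\|\cdot\|)\lesssim V\log(e\sqrt D/\epsilon)\qquad(0<\epsilon\le\sqrt D).
\]
Choose a $\delta$-net $\bar U\subset U$ with $\log|\bar U|\lesssim V\nu$, and for $u\in U$ let $\bar u\in\bar U$ satisfy $\|u-\bar u\|\le\delta$. Since $\|u\|^2\ge\|\bar u\|^2/2-\delta^2$,
\begin{equation}\label{net}
\sum_i(\xi_iz_iu_i-u_i^2)\le\sum_i\Big(\xi_iz_i\bar u_i-\frac{\bar u_i^2}2\Big)+\delta^2+\sum_i\xi_iz_i(u_i-\bar u_i).
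\end{equation}
Denote the first sum on the right by $W_{\bar u}$. From $\cosh x\le e^{x^2/2}$ and $|z_i|\le\zeta$ we get $\E\exp(W_{\bar u}/\zeta^2)\le1$. Hence
\[
\E\max_{\bar u\in\bar U}W_{\bar u}\le\zeta^2\log|\bar U|\lesssim\delta^2\nu .
\]
The vectors $(z_i(u_i-\bar u_i))_i$ have norm at most $\zeta\delta$, and they can be covered by $\mathcal N(\epsilon/2,U,\|\cdot\|)^2$ balls of radius $\zeta\epsilon$. By Dudley's inequality, the expected supremum of the last sum in \eqref{net} is
\[
\lesssim\zeta\int_0^\delta\sqrt{V\log(2e\sqrt D/\epsilon)}\,d\epsilon\lesssim\zeta\delta\sqrt{V\nu}\le\delta^2\nu .
\]
Thus $B_\nu$ contributes $\lesssim R\,\nu\,2^{-(\nu-1)\theta}$. Since $\theta>0$, the sum over $\nu$ is $\lesssim R$.
\end{proof}

\section{APPENDIX: FURTHER PROOFS}\label{seB}

\subsection{Proof of Theorem 2}
We use Assouad's method (see, e.g., \cite{Ts09}) and place the large noise where the covariates are large. Fix $(p,K)\in\cP$ with $p=q+s$. The function $\y\mapsto y^{(1)}$ is admissible. Hence $g(x^{(1)},\dots,x^{(K)})$ belongs to $\cH(l,\cP)$ for every admissible $g:\R^K\to\R$.

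Let $\psi:\R^K\to[0,1]$ be infinitely differentiable, supported in $[-1/4,1/4]^K$, with $\psi(\mathbf 0)=1$. Let $a,\pi\in(0,1]$ and $M\in\N$ satisfy $aM\le\pi^{-1/\beta}$. Put $\delta=\eta a^p$, where $\eta\in(0,1/2]$ is a small constant. For signs $e=(e_\nu)$ indexed by $\nu\in\{1,\dots,M\}^K$ define
\[
g_e(\y)=\delta\sum_\nu e_\nu\,\psi(\y/a-\nu).
\]
The summands have disjoint supports, so the derivatives of order $i\le q+1$ are $\lesssim\eta a^{p-i}$. The increments of the derivatives of order $q$ are therefore
\[
\lesssim\eta\min\{a^s,\,a^{s-1}\|\y-\y'\|\}\le\eta\|\y-\y'\|^s .
\]
Thus $g_e$ is admissible if $\eta$ is small enough, independently of $a$, $M$ and $e$. Moreover $|g_e|\le1$ and $g_e(\mathbf 0)=0$.

Let $(\X,Y)=(\mathbf 0,0)$ with probability $1-\pi$, and let $\X=\x_\nu:=(a\nu,0,\dots,0)$ with probability $\pi/M^K$ for each $\nu$. The moment condition on $\X$ holds because $aM\le\pi^{-1/\beta}$. Given $\X=\x_\nu$, define $Y$ as follows.
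\begin{itemize}
\item If $\alpha\ge2$, let $A=\pi^{-1/\alpha}$, and let $Y=\pm A$ with probabilities $(1\pm e_\nu\delta/A)/2$.
\item If $\alpha<2$, let $A=(\pi\delta)^{-1/(\alpha-1)}$, and let $Y=e_\nu A$ with probability $\delta/A$ and $Y=0$ otherwise.
\end{itemize}
In both cases $A\ge1$ and the regression function is given by $g_e$. Also $\E|Y|^\alpha=1$, or $|Y|\le1$ if $\alpha=\infty$. So the distribution lies in $\cM(\alpha,\beta)$. Put
\[
\Delta=n\,\pi^{\omega+\theta}\delta^{2\omega}/M^K,
\]
and compare the laws of the sample for two sign vectors that differ only at $\nu$. For $\alpha\ge2$ we use $u\log\frac{1+u}{1-u}\le4u^2$ with $u=\delta/A\le1/2$. It shows that their Kullback--Leibler divergence is at most $4n\pi\delta^2/(A^2M^K)=4\Delta$. For $\alpha<2$ their total variation distance is at most $n\pi\delta/(AM^K)=\Delta$.

Suppose $\Delta\le1/8$. In both cases the total variation distance is then at most $1/2$, by Pinsker's inequality in the first case. So the two error probabilities of any guess of $e_\nu$ add up to at least $1/2$. If the sign of $m_n(\x_\nu)$ is a wrong guess, then $|m_n(\x_\nu)-m(\x_\nu)|\ge\delta$. Averaging over $e$ and summing over $\nu$ gives
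\[
\sup_{\cM(\alpha,\beta)}\E\int|m_n-m|^2\dP\ge\pi\delta^2/4 .
\]

We make two choices. First take a pair with $K/(2p)=\kappa$, and set $\pi=1$, $M=\lceil n^{1/(2p\omega+K)}\rceil$ and $a=1/M$. Then $\Delta\le\eta^{2\omega}$ and $\pi\delta^2\gtrsim n^{-1/(\omega+\kappa)}$.

Next take a pair with $K=K_{\max}$, and set $\pi=n^{-1/(\omega+\lambda)}$, $M=\lfloor\pi^{-1/\beta}\rfloor$ and $a=1$. Then $\Delta\le2^K\eta^{2\omega}n\pi^{\omega+\lambda}=2^K\eta^{2\omega}$ and $\pi\delta^2=\eta^2n^{-1/(\omega+\lambda)}$.

For small $\eta$ we have $\Delta\le1/8$ for both choices, and the larger of the two bounds is $\gtrsim\rho_n$.\qed

\subsection{Proof of Theorem 3}
All candidates are bounded by $2\lceil\log n\rceil$, so it suffices to consider large $n$. Write $\tau=\max\{\kappa,\lambda\}$. If $\beta=\infty$, then $\kappa>\theta$ by assumption, and we replace $\beta$ by a finite number so large that $\lambda<\kappa$ still holds. This enlarges $\cM(\alpha,\beta)$ and does not change $\rho_n$. We may therefore assume $\beta<\infty$, so that $\tau>\theta$. For finite $\beta$, using the cubes $[-2^j,2^j]^d$ affects only the last sentence in the proof of Corollary \ref{co1}, where $1+2^\beta$ becomes $1+(2B)^\beta$.

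Fix $c_1=3c_5$. For large $n$ there is a candidate with $c=c_1$, $K=K_{\max}$ and
\[
\kappa\le u\le\kappa+\frac1n,\qquad|v-\beta|\le\frac1n,\qquad\Big|w-\frac1{\omega+\tau}\Big|\le\frac1n .
\]
All indices $j,k$ involved are $\lesssim\log n$. For large $n$ the network sizes of this candidate therefore lie in $[V_{j,k},2V_{j,k}]$. Its index set contains $\{2^{j\beta}4^k\le1/(2\rho_n)\}$ and is contained in $\{2^{j\beta}4^k\le2/\rho_n\}$. These factors of $2$ and the halved sample size change only the constants in Corollary \ref{co1}, \eqref{sum} and \eqref{Sigma}. So this candidate satisfies the bounds of Theorem \ref{th1}.

Now condition on the first part of the sample. The candidates form a class whose cardinality is polynomial in $n$, so its pseudo-dimension is $\lesssim\log n$. Apply Lemmas \ref{le3} and \ref{le4} to this class and the second part of the sample, with $H=t=3\lceil\log n\rceil$. Using Jensen's inequality and $2\theta\gamma+\alpha(1-\gamma)=2$, we find that the expected $L_2$-error of $m_n^*$ is at most twice that of the above candidate plus a term
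\[
\lesssim(\log n)^{2+\gamma}\,n^{-1/(\omega+\theta)}.
\]
This term is $\lesssim\rho_n$, because $\tau>\theta$.\qed

\subsection{Proof of Theorem 4}
Lemmas 18 and 19 in the supplement of \cite{KL21} make no assumption on $\X$. For bounded $m$, $\E\exp(cY^2)<\infty$ and large $n$, they bound the expected $L_2$-error of the truncated least squares estimate by
\[
c_8\,\frac{(\log n)^3L_n^2r_n^2\log(L_nr_n^2)}n+2\inf_{f\in\F(L_n,r_n)}\int|f-m|^2\dP .
\]
Put $\rho=n^{-1/(1+\kappa)}$, so that $D_n^2=\rho^{-\kappa}=n\rho$. By \eqref{KLsize} the first term is $O((\log n)^6\rho)$. We show that the infimum is $O(\rho)$.

Let $\beta=K_{\max}/\kappa$, and let $J$ be the largest $j$ with $2^{j\beta}\le1/\rho$. For $0\le j\le J$ let $k_j$ be the largest $k$ with $2^{j\beta}4^k\le1/\rho$. Then
\[
V_{j,k_j}=(2^{j\beta}4^{k_j})^\kappa\le D_n^2 .
\]
By Theorem \ref{th5}, the network $\phi_j=T_B\phi_{j,k_j}$ has size $O(D_n^2)$ and satisfies $|\phi_j-m|^2\lesssim\rho\,2^{j\beta}$ on $Q_j$.

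The function $\chi_j(\x)=T_1\sigma\big(2-2^{1-j}\|\x\|_\infty/B\big)$ is a network of fixed size with values in $[0,1]$. It equals $1$ on $Q_{j-1}$ and $0$ outside $Q_j$. Define $t_{J+1}=0$ and
\[
t_j(\x)=t_{j+1}(\x)+T_{2B\chi_j(\x)}\big(\phi_j(\x)-t_{j+1}(\x)\big)\qquad(j=J,\dots,0).
\]
Then $t_j$ lies between $t_{j+1}$ and $\phi_j$, so $|t_j|\le B$. Moreover $t_j=\phi_j$ on $Q_{j-1}$ and $t_j=t_{j+1}$ outside $Q_j$.

For $\x\in S_j$ with $j<J$, the value $t_0(\x)=t_j(\x)$ thus lies between $\phi_j(\x)$ and $\phi_{j+1}(\x)$. Hence $|t_0-m|^2\lesssim\rho\,2^{j\beta}$ on $S_j$. For $j\ge J$ the same bound follows from $|t_0-m|\le2B$ and $\rho\,2^{(J+1)\beta}>1$. Integrating as in Corollary \ref{co1} gives $\int|t_0-m|^2\dP=O(\rho)$.

Finally, compute $t_J,\dots,t_0$ one after another, using \eqref{trunc} and carrying $\x$ and the current value along. This takes $J+1\lesssim\log n$ consecutive blocks of size $O(D_n^2)$. In case a) the resulting network has depth $O(\log n)$ and width $O(D_n)$. In case b) it has depth $O(D_n\log n)$ and constant width. Hence $t_0\in\F(L_n,r_n)$ for the respective architecture in \eqref{KLsize}.\qed

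\end{document}
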